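# Contingent Disclosures in Contests: From Bounded to Doubly Exponential Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study contests among $n$ identical players who each move once and whose total payoff is concave in total effort, as in Tullock contests. Each player publicly reports an interval containing his effort, and the designer makes the available intervals depend on earlier reports. I characterize the efforts that arise in pure equilibria of such rules. For every $n$, the designer can keep total effort below that of four simultaneous players, but not below that of two. She can also match the effort of $2^{2^{n-2}}$ simultaneous players, and this doubly exponential rate is optimal. With linear marginal benefit I solve both problems exactly. If the equilibrium outcome must be unique, total effort can still be kept below that of six players, and a doubly exponential rate remains attainable.

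*JEL*: C72, C73, D72, D82

*Keywords*: contest design, information design, sequential games, rent dissipation, unique implementation

## 1 Introduction

This paper asks how far a designer can move total effort in a contest by controlling only what players learn about each other. A regulator of lobbying wants little effort, and a sponsor of research wants a lot. Both can choose how precise the published information is. Lobbying costs, for instance, are often reported in brackets. Both can also announce that the reporting regime will change if someone's spending is out of line.

The existing answer treats the timing of disclosures as the only instrument. Hinnosaar (2019a, 2024) lets the designer choose dates at which cumulative effort is published. Under his conditions, total effort is smallest with no disclosure and largest with full disclosure. So rents vanish as the number of players grows, whatever the designer does. This agrees with the competitive limits of Novshek (1980), Robson (1990), and Hinnosaar (2019b).

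My goal is to find the optimal contests when reports can be coarse and can affect what is disclosed later. Reports remain public and truthful. The designer has no transfers, cannot restrict efforts, and cannot exclude anybody. I measure total effort by the *effective number of players* $N$, the size of the simultaneous contest that generates the same total.

The difficulty is that minimizing and maximizing effort become linked. A player holds back if he would otherwise face aggressive followers. Those followers are aggressive only because of the threats that they face in turn. Moreover, a player whose effort is hidden may expect a threat to fail, and may then exert so much effort that it does fail. This creates unwanted equilibria.

There are three main findings. They assume identical players and a total payoff that is concave in total effort.

1. A recursion describes all effort profiles that arise in a pure equilibrium of some rule (Theorem 1).
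2. Among these profiles, the smallest $N$ lies between $2$ and $3.6$ for every $n\ge2$. The largest is $\exp(\Theta(2^n))$ (Theorem 2). Five Tullock contestants behave like about 24 under full disclosure, and like at least 1806 under the best rule. For linear marginal benefit I find both optima exactly (Proposition 1).
3. Both phenomena survive if the outcome must be the same in all equilibria, pure or mixed (Theorem 3). The designer can guarantee $N<6$, or a doubly exponential $N$. In a Tullock contest of any size, she can guarantee that at most two thirds of the prize is dissipated.

The closest work is Bizzotto, Hinnosaar, and Vigier (2024). They characterize what one leader and one follower can be induced to do when the leader commits to a set of actions, and they show that a binary partition can beat both full and no disclosure. My equilibrium concept extends theirs. For $n=2$, Theorem 1 is their characterization applied to contests, and its three-report menu comes from their Theorem 2. What is new is that later players can be given a different contest after each report. All the large-$n$ results come from this.

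Punishing with the worst continuation equilibrium is an idea from repeated games (Benoit and Krishna, 1985; Abreu, 1986), although here nobody moves twice. Doval and Ely (2020) and Makris and Renou (2023) give general frameworks for dynamic information design. Nishihara (1997) and Gallice and Monzón (2019) sustain cooperation by hiding the order of moves, which here is known. The uniqueness requirement is in the spirit of Winter (2004).

Section 2 sets up the model, Section 3 states the results, and Section 4 compares them with the optimal timing. The appendices contain the proofs.

## 2 Model

Players $1,\dots,n$, with $n\ge2$, arrive in order. Player $i$ chooses an effort $x_i\ge0$ once and receives $x_ih(X)$, where $X=\sum_jx_j$. Zero effort yields zero.

**Assumption 1.** The function $h:(0,\infty)\to\mathbb R$ is twice continuously differentiable, $h'<0$, $h(1)=0$, and $Xh(X)$ is concave.

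I maintain this assumption throughout. The concavity condition is standard in oligopoly theory (Murphy, Sherali, and Soyster, 1982).

**Example 1 (Tullock Contest).** $h(X)=1/X-1$.

**Example 2 (Oligopoly or Commons).** $h$ is concave. The *linear* case is $h(X)=1-X$.

A *disclosure rule* specifies, after every history of reports, how many of the remaining players move in the next period. It gives each of them a *menu*, which is a collection of intervals covering $[0,\infty)$. Each of these players chooses an effort and files an interval from his menu that contains it. The reports are published at the end of the period, and nothing else is observed. The designer commits to the rule in advance.

If a menu is a partition, the report is simply an announcement by the designer. Fixed periods with exact reports give the outcomes studied by Hinnosaar (2019a). The menu $\{\{\theta\},[0,\infty)\}$ lets a player *certify* the effort $\theta$ or stay *silent*.

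A strategy profile specifies two things for every history and every player who moves there: a lottery over finitely many reports, and an effort $a(I)\in I$ for each report $I$ in his menu. Everyone attributes the effort $a(I)$ to a player who has filed $I$. Let $U(I,y)$ be a player's expected payoff from filing $I$ and exerting $y\in I$, when all other efforts are the attributed ones. Consider two conditions, imposed at every history.

- **(E1)** If $I$ is filed with positive probability, then $U(I,a(I))\ge U(I',y)$ for all reports $I'$ and all $y\in I'$.
- **(E2)** For every report $I$, the effort $a(I)$ maximizes $U(I,\cdot)$ on $I$.

A *weak equilibrium* satisfies (E1). An *equilibrium* satisfies both, so it cannot rest on the belief that a deviator also chose a bad effort. A single effort per report is natural because payoffs are strictly concave in own effort whenever the opponents are active. In a Tullock contest, a sole last mover facing zero effort has no best response. In such cases I let him choose zero. This never happens on the equilibrium path.

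An effort profile is *implementable* if it is the outcome of a pure equilibrium of some rule. It is *uniquely implementable* if some rule has an equilibrium and all its weak equilibria, pure or mixed, yield this profile with probability one.

Let $g=-h/h'$. A player whose effort does not affect the others is at an interior optimum when $x_i=g(X)$. The simultaneous contest with $m$ players therefore has $X=mg(X)$. Accordingly, the *effective number of players* at total effort $X$ is
$$N=X/g(X).$$
In the Tullock case $X=1-1/N$, and in the linear case $X=N/(N+1)$.

## 3 Optimal Contests

### 3.1 Implementable Efforts

The key object is $v_k(Y)$, the lowest payoff to which the designer can hold a player who has $k$ followers and whose other opponents exert $Y$. It depends on what the followers can be made to do, so it is defined recursively.

Let $Y\in[0,1]$. Call $(x_1,\dots,x_k)\ge0$ *attainable from $Y$* if its total $X=Y+\sum_ix_i$ lies in $(0,1]$ and the players can be divided into consecutive periods so that
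$$x_i=g(X)\ \text{ in the last period},\qquad x_ih(X)\ge v_{k_i}(Y_i)\ \text{ in all other periods}.\tag{1}$$
Here $k_i<k$ counts the players in periods after $i$'s. The number $Y_i$ is $Y$ plus the efforts of the other players in $i$'s period and in earlier periods.

Let $P_k(Y)$ be the set of pairs $(a,X)$ such that $0\le a\le1-Y$ and $X$ is the total of a $k$-player profile attainable from $Y+a$. Define
$$\begin{aligned}
\alpha_k(Y)&=\min\{a:\ (a,X)\in P_k(Y),\ g(X)\le a\},\\
v_k(Y)&=\min\{ah(X):\ (a,X)\in P_k(Y),\ \alpha_k(Y)\le a\le g(X)\}.
\end{aligned}\tag{2}$$
The first line finds the lowest floor at which a player can be made to stop. The second finds the least profitable ceiling at or above that floor. Together, the floor and the ceiling cover all deviations.

**Theorem 1 (Characterization).** *The minima in (2) exist. A profile is implementable if and only if it is attainable from $0$. Menus with at most three reports suffice.*

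### 3.2 Total Effort

Take the linear case. With two players, an unobserved leader earns $1/9$. If the designer announces only whether his effort reaches $2/3$, he is willing to exert $2/3$, and total effort is $5/6$.

Now place an unobserved third player in front of this contest, scaling the threshold to the room that he leaves. He earns $1/49$, compared with $1/16$ in the simultaneous contest. Under this threat he accepts any effort between about $0.066$ and $0.934$, followed by two simultaneous players. The resulting totals range from about $0.689$ to $0.978$. Each additional player roughly squares the payoff under the threat.

For general $h$, Sylvester's sequence $2,3,7,43,1807,\dots$ gives bounds that do not depend on $h$. It is defined by $s_1=2$ and $s_{k+1}=s_k^2-s_k+1$.

**Theorem 2 (Total Effort).**

*(a) Every implementable profile has $N\ge2$, and some implementable profile has*
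$$N=\prod_{k=1}^{n-1}\frac{s_k}{s_k-1}<3.6.$$

*(b) Some implementable profile has $N=s_n-1\ge2^{2^{n-2}}$. Every implementable profile has $N\le B^{2^n}$, where $B$ depends only on $h$.*

In the linear case, the two optima are the two roots of one equation.

**Proposition 1 (Linear Case).** *Let $h(X)=1-X$. Put $q_1=p_1=1/2$, and let $q_{k+1}\le p_{k+1}$ be the roots of*
$$z\Big(1-\frac z{p_k}\Big)=\Big(\frac{q_k}{1+q_k}\Big)^2.\tag{3}$$
*The implementable totals form the interval $[1-p_n,1-q_n]$, and $1-p_n=q_1+\dots+q_n\to0.68896\ldots$ Both endpoints are implemented by announcing at most on which side of a threshold each effort lies. Allowing arbitrary sets as reports does not enlarge the interval.*

For $n=2,\dots,6$, the values of $q_n$ are approximately $0.167$, $0.0218$, $4.6\cdot10^{-4}$, $2.1\cdot10^{-7}$, and $4.4\cdot10^{-14}$. Full disclosure gives $1-X=2^{-n}$.

### 3.3 Unique Implementation

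The threats above are tuned to one belief about the deviator's hidden effort. If the followers expect a larger effort, they may abandon their thresholds, and this can make the larger effort optimal. A designer who cannot select the equilibrium needs threats that work at all beliefs.

To reduce effort, simple threats are enough. In the Tullock and linear cases, each player except the last two is invited to certify a small effort, and the first refusal triggers full disclosure for the rest of the contest. To raise effort, I use a tree of certificates that leaves a margin for hidden effort at every level.

**Theorem 3 (Unique Implementation).**

*(a) For every $n\ge2$, some uniquely implementable profile has $N<6$. In the Tullock and linear cases with $n\ge3$, some uniquely implementable profile has $N=3$.*

*(b) There is $c>0$, depending only on $h$, such that for all large $n$ some uniquely implementable profile has $N\ge2^{2^{cn}}$. In the Tullock and linear cases, this improves to $N\ge2^{c2^n/n}$.*

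### 3.4 Welfare, Individual Outcomes, and Inequality

Hinnosaar (2019a) also minimizes and maximizes seven other quantities. They are total welfare, the lowest and highest effort, the lowest and highest payoff, and the gaps between highest and lowest, called effort inequality and payoff inequality. The constructions above determine the order of magnitude of the new optimal values.

**Proposition 2 (Other Objectives).** *Over implementable profiles, the following hold, with asymptotics as $n\to\infty$.*

1. *The simultaneous contest maximizes the lowest effort, and it minimizes the highest effort and both inequalities.*
2. *The minima of welfare, lowest effort, lowest payoff, and highest payoff are $\exp(-\Theta(2^n))$.*
3. *The maxima of welfare, highest payoff, and payoff inequality are $\Theta(1)$. The maximum of the lowest payoff is $\Theta(1/n)$.*
4. *The maxima of the highest effort and of effort inequality tend to $1$.*

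## 4 Conclusions

With contingent disclosures, the number of contestants says little about the intensity of competition. Table 1 compares the two design problems in the linear case. Timing alone remains optimal for four of the sixteen objectives. For the other twelve, contingent rules change the limit or the rate.

| Objective | Minimum, timing | Minimum, all rules | Maximum, timing | Maximum, all rules |
|---|---|---|---|---|
| Total effort | $\to1$ | $\to0.689$ | $1-2^{-n}$ | $1-e^{-\Theta(2^n)}$ |
| Total welfare | $\Theta(2^{-n})$ | $e^{-\Theta(2^n)}$ | $\Theta(1/n)$ | $\to0.214$ |
| Lowest effort | $2^{-n}$ | $e^{-\Theta(2^n)}$ | $1/(n+1)$ | same |
| Lowest payoff | $4^{-n}$ | $e^{-\Theta(2^n)}$ | $\Theta(1/n^2)$ | $\Theta(1/n)$ |
| Highest effort | $1/(n+1)$ | same | $1/2$ | $\to1$ |
| Highest payoff | $\Theta(2^{-n})$ | $e^{-\Theta(2^n)}$ | $\Theta(1/n)$ | $\Theta(1)$ |
| Effort inequality | $0$ | same | $\to1/2$ | $\to1$ |
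| Payoff inequality | $0$ | same | $\Theta(1/n)$ | $\Theta(1)$ |

*Table 1: Optimal values for $h(X)=1-X$ in pure equilibria, with limits rounded. The timing columns evaluate the optimal contests of Hinnosaar (2019a).*

The impossibility results concern truthful public reports that each player files once about his own effort. Noisy, private, or repeated reports might achieve more. I also do not determine the exact optima under unique implementation.

# Appendices

## A Notation and Useful Results

### A.1 Notation

A rule is played *from $Y$* if the efforts attributed to earlier players sum to $Y$. The *slack* is $z=1-X$. A report is *used* if it is filed with positive probability.

The payoff $yh(Z+y)$ has derivative $|h'(X)|(g(X)-y)$, where $X=Z+y$. Its second derivative is $2h'(X)+yh''(X)$. Since $h'<0$ and $2h'+Xh''\le0$, the payoff is concave in $y$, strictly so if $Z>0$.

Assumption 1 also says that $X^2|h'(X)|$ is nondecreasing. On $(0,1]$ this gives
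$$g(X)\ge X(1-X),\qquad g'(X)\le-1+2g(X)/X.\tag{4}$$
The first inequality follows from $h(X)=\int_X^1|h'|$, and the second from $g'=-1+gh''/|h'|$.

By (4), $g(X)/X$ is strictly decreasing wherever it is below $1$. Hence there is a unique $D\in[1/2,1)$ with $g(D)=D/2$. Below $D$ we have $g(X)>X/2$, and on $[D,1]$ the function $g$ is strictly decreasing.

Fix $\beta\ge2$, depending only on $h$, such that
$$h(X)\ge z/\beta\ \text{ on }(0,1],\qquad |h'|\le\beta\ \text{ on }[D,2],\qquad z/\beta\le g(X)\le\beta z\ \text{ on }[D,1].\tag{5}$$
Then $h(X)\le\beta z$ on $[D,1]$. By concavity, $Xh(X)\le\beta z$ on $(0,1]$.

For $Y\in[0,1)$ and real $m\ge2$, let $X_m(Y)\in[D,1)$ be the unique positive solution of $X=Y+mg(X)$. It is strictly increasing in $Y$ and $m$. Let $C_m(Y)=g(X)h(X)$ at $X=X_m(Y)$. For integer $m$, these are the total and the individual payoff in the unique equilibrium of $m$ simultaneous players from $Y$.

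### A.2 Useful Results

**Lemma 1.** *In $m\ge2$, the function $mC_m(Y)$ is strictly decreasing and $m^2C_m(Y)$ is nondecreasing.*

*Proof.* Let $X=X_m(Y)$. Then $mC_m=(X-Y)h(X)$, whose derivative in $X$ is $|h'|(1-m)g<0$. Also $m^2C_m=(1-Y/X)^2\,X^2|h'(X)|$, which is nondecreasing in $X$. ∎

**Lemma 2.** *In a weak equilibrium from $Y\ge1$, all players choose zero. In a weak equilibrium from $Y\le1$ in which players who share a period do not randomize, $X\le1$ with probability one.*

*Proof.* Otherwise some player exerts positive effort knowing that the total will exceed $1$. He would do better with zero. ∎

**Lemma 3.** *In the Tullock and linear cases, let $\ell\ge2$ players move one by one with exact reports from $Y\in[0,1]$. The equilibrium outcome is unique and continuous in $Y$, and $X\ge D$. In the linear case $z=2^{-\ell}(1-Y)$. In the Tullock case*
$$2^{-\ell-1}(1-Y)\le z\le2^{2-\ell}(1-Y).$$
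*Moreover, in the Tullock case $Y=X^2(2X-1)$ if $\ell=2$, $Y=X^2(6X^2-6X+1)$ if $\ell=3$, and $z<0.102\cdot2^{4-\ell}$ if $\ell\ge4$.*

*Proof.* In the linear case each player takes half of the remaining slack. For the Tullock case I use the inverted best responses of Hinnosaar (2024) and Kahana and Klunover (2018), written in the variable $\zeta=h(X)$.

Let $\varphi_0=1/(1+\zeta)$ and $\varphi_{k+1}=(\zeta\varphi_k)'$. For $k\ge1$,
$$\varphi_k=(1+\zeta)^{-k-1}\prod_{j=1}^{k-1}(1-\zeta/r_j)$$
with distinct positive roots $r_j$ that depend on $k$. Indeed, $\zeta\varphi_k$ vanishes at $0$, at each $r_j$, and at infinity. Rolle's theorem therefore supplies all $k$ roots of $\varphi_{k+1}$, one in each gap.

Let $\zeta_k$ be the smallest root, with $\zeta_0=\zeta_1=\infty$. Between $0$ and $\zeta_k$, the function $\varphi_k$ is a product of nonnegative, decreasing, convex functions. So it is decreasing and convex there. Also $\varphi_{k+1}<0$ on $(\zeta_{k+1},\zeta_k)$.

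By induction, $k$ sequential players from $Y$ produce the $\zeta\le\zeta_k$ that solves $\varphi_k(\zeta)=Y$, where $Y>0$ if $k\le1$. A player with $k$ followers effectively chooses $\zeta$ to maximize $\zeta(\varphi_k(\zeta)-Y)$. The derivative $\varphi_{k+1}-Y$ changes sign exactly once, so his optimum is unique and is as claimed.

For $k\ge2$, at $\zeta=\zeta_{k+1}$ convexity gives $\varphi_k=-\zeta\varphi_k'\ge\zeta\varphi_k/(\zeta_k-\zeta)$. Thus $\zeta_{k+1}\le\zeta_k/2$. Direct calculation gives the formulas for $\ell=2,3$, as well as $\zeta_2=1$ and $\zeta_4=5-2\sqrt6<0.102$.

Finally, $\varphi_\ell'(0)=-2^\ell$, so convexity gives $1-2^\ell\zeta\le\varphi_\ell\le1-\zeta/\zeta_\ell$. The bounds follow because $\zeta\le1$ and $z=\zeta/(1+\zeta)$. In particular $X\ge1/2=D$. ∎

## B Proofs

### B.1 Proof of Theorem 1 (Characterization)

**The recursion is well defined.** Suppose that for $j<k$ the function $v_j$ is lower semicontinuous, positive on $[0,1)$, and zero at $1$. Then the set of pairs $(Y,X)$ attainable by $k$ players is closed in $[0,1]\times(0,1]$. If $Y<1$ then $X<1$, because at $X=1$ a player with positive effort would violate (1).

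Let $Y<1$. A pair in the first line of (2) has $X\ge a+g(X)\ge2g(X)$, so $X\ge D$. The constraint set is therefore compact. It contains $(g(X),X)$ for $X=X_{k+1}(Y)$. So $\alpha_k(Y)$ exists, is positive, and is lower semicontinuous.

The same pair is feasible in the second line, where $X\ge a\ge\alpha_k(Y)>0$. So $v_k(Y)$ exists and is positive. It is lower semicontinuous because limits of feasible pairs are feasible. Finally $v_k(1)=0$.

**Sufficiency.** I use induction on the number of players, for all $Y\in[0,1]$. If there is only one period, or if $Y=1$, the profile is an equilibrium of the simultaneous contest.

Otherwise, take a first-period player $i$. Let $(a',X')$ and $(a'',X'')$ solve the two problems in (2) at $(k_i,Y_i)$. Give him the menu
$$\{x_i\},\qquad[a',\infty),\qquad[0,a''],$$
with attributed efforts $x_i,a',a''$. It covers $[0,\infty)$ because $a'\le a''$.

If all first-period players file their singletons, continue with a rule that implements the rest of the profile. If only $i$ does not, implement the total $X'$ or $X''$, according to his report. After several deviations, let all remaining players move simultaneously.

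Condition (E2) holds by concavity, since $g(X')\le a'$ and $a''\le g(X'')$. Next, $g(X')\le g(X'')$ and $X'\ge D$ imply $X'\ge X''$. Hence
$$a'h(X')\le a''h(X'')=v_{k_i}(Y_i)\le x_ih(X),$$
which is (E1).

**Necessity.** I show by induction that every pure equilibrium outcome from $Y\in[0,1]$ with $X>0$ is attainable. Lemma 2 gives $X\le1$. If there is only one period, best responses give $x_i=g(X)$.

Otherwise the later players satisfy (1) by induction. Take a first-period player $i$ with $k$ followers. If $Y_i=1$, there is nothing to prove. So let $Y_i<1$ and $0<y<\alpha_k(Y_i)$. Take a report containing $y$. Let $a$ be its attributed effort and $X'$ the resulting total.

We have $X'>0$, since otherwise $y$ would beat $a$. Because the report is an interval, (E2) gives $a\le g(X')$ if $a>y$, and $a\ge g(X')$ if $a<y$. If $a>y$, this implies $X'<1$. If $a\le y$, then $a<1-Y_i$. In both cases $(a,X')\in P_k(Y_i)$ by induction.

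If $a\le y$, the definition of $\alpha_k$ gives $g(X')>a$, which rules out $a<y$. So in all cases $y\le a\le g(X')$, and (E1) gives $x_ih(X)\ge ah(X')$. Let $y\uparrow\alpha_k(Y_i)$ and take a limit point of $(a,X')$. It is feasible in the second line of (2), so $x_ih(X)\ge v_k(Y_i)$.

Finally, $X=0$ is impossible when $n\ge2$. With one period, any player would deviate. With several periods, the last inequality, whose proof did not use $X>0$, would fail. ∎

### B.2 Proof of Theorem 2 (Total Effort)

**Large totals.** I claim that
$$v_k(Y)\le C_{s_k}(Y)\quad\text{for all }k\ge1\text{ and }Y<1.\tag{6}$$
If $(g(X),X)\in P_k(Y)$, this pair is feasible in both lines of (2), so $v_k(Y)\le g(X)h(X)$. Taking $X=X_2(Y)$ proves (6) for $k=1$.

Assume (6) for $k$. Put $r=s_k(s_k-1)=s_{k+1}-1$ and $X=X_r(Y)$. Let a leader exert $(r-k)g(X)$, and let $k$ simultaneous followers exert $g(X)$ each. By Lemma 1 and $s_k-1\ge k$, the leader earns
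$$(r-k)C_r(Y)\ge\frac{r-k}{(s_k-1)^2}\,C_{s_k}(Y)\ge C_{s_k}(Y)\ge v_k(Y).$$
So $k+1$ players attain the total $X_r(Y)$ from every $Y<1$.

Now let $X=X_{r+1}(Y)$. Then $X=X_r(Y+g(X))$, so $(g(X),X)\in P_{k+1}(Y)$. This proves (6) for $k+1$. Taking $Y=0$ and $k=n-1$ in the previous paragraph implements $N=s_n-1$. The bound $s_n-1\ge2^{2^{n-2}}$ follows from $s_{k+1}-1\ge(s_k-1)^2$.

**Small totals.** Put $T_1=1$, $T_{k+1}=T_ks_k/(s_k-1)$, and $X=X_{T_n}(0)$. Then $T_2=2$, $T_3=3$, and $T_5=43/12$. All terms are below $(43/12)e^{2/1806}<3.6$. In particular $T_{k+1}\le s_k$.

Let the players move one by one. The last exerts $g(X)$. The player with $k\ge1$ followers exerts
$$(T_{k+1}-T_k)g(X)=T_{k+1}g(X)/s_k.$$
If his predecessors exert $Y$, then $X=X_{T_{k+1}}(Y)$. By Lemma 1 he earns $T_{k+1}C_{T_{k+1}}(Y)/s_k\ge C_{s_k}(Y)$. By (6) the profile is attainable, and it has $N=T_n$.

**The bound $N\ge2$.** If the last period has at least two players, then $X\ge2g(X)$. Otherwise, take a player $i$ in the period before it and write $Y=Y_i$.

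Pairs $(a,X')\in P_1(Y)$ satisfy $a=A(X')$, where $A(X')=X'-g(X')-Y$. This function is increasing on $[D,1]$ and is less than $A(D)$ on $(0,D)$. So both problems in (2) are solved at $X'=X_2(Y)$, and $v_1(Y)=C_2(Y)$.

Suppose that $X<D$. Since $x_i>0$, we have $g(X)<X$, and hence $g(X')<X'$ for all $X'\in[X,1]$. The derivative of $Ah$ is $|h'|\,[(1-g')g-A]$. On $[X,D)$ it is positive, because (4) gives
$$(1-g')g\ge(2g/X')(X'-g)>X'-g\ge A.$$
On $[D,X_2(Y))$ it is positive because $g'\le0$ and $A<g$. Thus $x_ih(X)=A(X)h(X)<v_1(Y)$, which contradicts (1).

**The bound $N\le B^{2^n}$.** Let $B=4\beta^4$ and $\kappa_k=B^{1-2^k}$. I show that $k$ players starting from $Y\le1$ leave $\mathbb Ez\ge\kappa_k(1-Y)$. This holds in every weak equilibrium in which players who share a period do not randomize. The cases $k=0$ and $Y=1$ are trivial, as is that of a sole last mover who has no best response.

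Let the first period have $m$ players, and write $\kappa=\kappa_{k-m}$. Take one of them, $i$, with $\rho=1-Y_i>0$. Let him deviate to $y=\kappa\rho/(2\beta^2)$ and file any report that contains it.

Let $a$ be the attributed effort. Let $d$ be $a$ plus the final slack computed from attributed efforts. If $a\le\rho$, Lemma 2 and induction give $d\ge0$ and $\mathbb Ed\ge\kappa\rho$. If $a>\rho$, then $d=\rho$. The true total is $1-d+y$, and (5) gives $h(1-d+y)\ge d/\beta-\beta y$. So his equilibrium payoff is at least
$$y(\kappa\rho/\beta-\beta y)=\kappa^2\rho^2/(4\beta^3).\tag{7}$$

In equilibrium $x_i\le\rho$, so $x_i/X\le\rho$. His payoff is therefore at most $\rho\beta\,\mathbb Ez$. Choose $i$ with the largest first-period effort, so that $\rho\ge(1-Y)/m$. Then
$$\mathbb Ez\ge\frac{\kappa^2\rho}{B}\ge\frac{\kappa_{k-m+1}}m(1-Y)\ge\kappa_k(1-Y),$$
because $\kappa_j$ at least halves at each step. For an implementable profile this gives $N\le\beta/z\le B^{2^n}$. ∎

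### B.3 Proof of Proposition 1 (Linear Case)

Here $g=h=z$. Efforts and slacks scale with $1-Y$, and payoffs scale with $(1-Y)^2$. Put $e_0=1/2$ and $e_k=q_k/(1+q_k)$, so that $q_k(1-e_k)=e_k$.

Suppose that for all $j\le k$ the slacks attainable by $j$ players from $0$ form $[q_j,p_j]$. This is true for $k=1$. Then (2) gives $\alpha_j(0)=e_j$ and $v_j(Y)=e_j^2(1-Y)^2$. Now consider $k+1$ players.

**A single leader.** The slack $z$ is attainable exactly when some effort $x$ satisfies $xz\ge e_k^2$ and $q_k(1-x)\le z\le p_k(1-x)$. The largest candidate is $x=1-z/p_k$. So the condition is
$$z(1-z/p_k)\ge e_k^2.\tag{8}$$
It holds at $z=e_k$, and strictly so if $q_k<p_k$. Hence the roots of (3) are real and $q_{k+1}\le e_k\le p_{k+1}$. Both inequalities are strict, except that $p_2=e_1$. It follows that $1/e_{j+1}\ge1+1/e_j$ for all $j\le k$.

**Several leaders.** Let the first period have $m\ge2$ players. Let $x$ be the largest of their efforts, and put $j=k+1-m$. The other $k$ efforts are attainable from $x$, so $q_k(1-x)\le z\le p_k(1-x)$. To obtain (8), it suffices to show that $xz\ge e_k^2$.

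If $e_k\le x\le1-e_k$, then $xz\ge q_kx(1-x)\ge e_k^2$. Otherwise the other leaders exert at most $(m-1)e_k$ in total. Then (1) gives $xz\ge e_j^2(1-(m-1)e_k)^2$, including when $j=0$. This is at least $e_k^2$, because $1/e_k\ge1/e_j+m-1$.

This completes the induction. The roots of (3) sum to $p_k$, which gives $1-p_n=q_1+\dots+q_n$.

**Thresholds.** At a root $z$, the leader exerts $x=e_k^2/z$ and is followed by the effort-minimizing rule. If $z=q_{k+1}$, then $z<e_k<x$, and the designer announces whether his effort is at least $x$. If $z=p_{k+1}$ and $k\ge2$, then $x<e_k<z$, and she announces whether it is at most $x$.

In both cases $x$ is optimal within its report. The other report contains $e_k$. Attribute $e_k$ to it and continue with the effort-maximizing rule. The slack is then $e_k$, so (E2) holds and the deviation pays $e_k^2$. The remaining case $z=p_2$ needs no disclosure.

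**Arbitrary sets.** The necessity proof in B.1 used intervals only to bound a first-period player's payoff. Normalize $1-Y_i=1$. Take any report containing $e_k$, with attributed effort $a$ and slack $z$.

Condition (E2) gives $az\ge e_k(a+z-e_k)$, that is, $(a-e_k)(z-e_k)\ge0$. This excludes $a>1$, where $z<0$. By induction $z\ge q_k(1-a)$. These two inequalities force $a\ge e_k$ and $z\ge e_k$. So the player still earns at least $e_k^2$. ∎

### B.4 Proof of Theorem 3 (Unique Implementation)

A *final block* consists of at least two players. They either move simultaneously or, in the Tullock and linear cases, move one by one with exact reports. Its outcome is unique. Its total is at least $D$ and is continuous in the initial effort.

A *certification rule* is a finite tree. At each node one player certifies a specified effort or stays silent, and each leaf is a final block.

**Lemma 4.** *Every certification rule has an equilibrium.*

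*Proof.* Assign to each node a silent effort $a\in[0,1]$ and a probability $\pi$ of certifying. Add to $a$ the marginal payoff $\mathbb E[h(X)+ah'(X)]$, conditional on silence at that node. Add to $\pi$ the payoff from certifying minus the payoff from silence. Project both numbers onto $[0,1]$.

This map is continuous because $X\ge D$, so it has a fixed point by Brouwer's theorem. The marginal payoff is negative at $a=1$. Hence each $a$ satisfies the first-order condition on $[0,\infty)$, and concavity gives (E2). The condition on $\pi$ gives (E1). ∎

Consider a silent player whose predecessors exert $Y$. Suppose that his followers play a weak equilibrium of some rule from $Y+a$, and that $a$ is his best response to their play. Say that the rule *holds him to $w$* if he earns at most $w$ in every such situation.

**Lemma 5.** *Let a profile have $X<1$, and let its last $m\ge2$ players exert $g(X)$. Suppose that each earlier player $i$, given the efforts of his predecessors in the profile, can be held to less than $x_ih(X)$ by a certification rule. Then the profile is uniquely implementable.*

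*Proof.* As long as everybody has certified, let player $i\le n-m$ certify $x_i$ or stay silent. The first silence triggers the rule that holds that player down. If all certify, the last $m$ players move simultaneously. An equilibrium exists by Lemma 4.

In any weak equilibrium, work backward along the path of certificates. Certifying pays $x_ih(X)$. If silence were used, its effort would be a best response by (E1), so it would pay less. Hence silence is not used. ∎

#### Part (a), Tullock and linear cases

For $n=3$, use the simultaneous contest. For $n\ge4$, apply Lemma 5 with $m=2$ and $X=3g(X)$. The efforts of the first $n-2$ players must sum to $g(X)$. A silent player's $k$ followers move one by one with exact reports. If the resulting total is $X'$, his optimal effort is $g(X')$.

In the linear case, Lemma 3 holds him to $(2^k+1)^{-2}$. Here $g(X)=h(X)=1/4$. Suitable efforts exist because $\sum_{k\ge2}4(2^k+1)^{-2}<0.24$.

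In the Tullock case, $g(X)=2/9$ and $h(X)=1/2$, and silence pays $(1-X')^2$. Assign the effort $0.14$ for $k=2$, the effort $0.052$ for $k=3$, and $2(0.102\cdot2^{4-k})^2$ for $k\ge4$. These sum to less than $0.22$. Add the remainder to player 1's effort. Lemma 3 verifies the condition of Lemma 5:

- For $k=2$, we have $2X'^3-X'=Y=2/9-0.14$. So $X'>0.74$, and silence pays less than $0.07$.
- For $k=3$, we have $X'\,[2(3X'-1)^3-7]/9=Y\ge0$. So $X'>0.839$, and silence pays less than $0.026$.
- For $k\ge4$, silence pays less than $(0.102\cdot2^{4-k})^2$.

#### Part (a), general case

**Lemma 6.** *Let $Y<1$, $k\ge3$, and $2\le M<k(k+1)/2$. Some certification rule with $k$ players holds a silent player to $C_M(Y)$.*

*Proof.* Put $\bar a=g(X_{k+1}(Y))$, so that $X_k(Y+\bar a)=X_{k+1}(Y)$. For $r\in(k,k(k-1))$, put
$$\hat X=X_r(Y+\bar a),\qquad\hat g=g(\hat X),\qquad\theta=(r-k+1)\hat g.$$
Then $\hat X=X_{k-1}(Y+\bar a+\theta)>X_{k+1}(Y)$, and $r\hat g>k\bar a$.

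So $\theta>(r-k+1)k\bar a/r$, and this bound tends to $(k-1)\bar a$ as $r\uparrow k(k-1)$. Also $kg(X_k(Y))\le(k+1)\bar a$. Hence $\theta>g(X_k(Y))$ for $r$ close to $k(k-1)$. Fix such an $r$.

Let the first follower certify $\theta$ or stay silent. In either case the other $k-1$ move simultaneously. If the follower uses silence, the outcome is that of $k$ simultaneous players from $Y+a$.

If $a>\bar a$, every resulting total exceeds $X_{k+1}(Y)$. Then $g(X)<a$ in all outcomes, so $a$ is not optimal. Thus $a\le\bar a$.

Certifying then gives a total $X\le\hat X$. We have $X=X_{r'}(Y+a)$ with $r'=k-1+\theta/g(X)\le r$. Moreover $r'>k$, since otherwise
$$k\theta\le X-Y-a\le kg(X_k(Y+a))\le kg(X_k(Y)).$$
By Lemma 1, certifying pays at least $(r'-k+1)(k/r')^2C_k(Y+a)$. This exceeds $C_k(Y+a)$, because $(r'-k)(r'-k(k-1))<0$. So the follower certifies with probability one.

Consequently $a=g(X)$, and the silent player earns $C_{M'}(Y)$ with $M'=k+\theta/g(X)$. Furthermore,
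$$kg(X)=X-Y-\theta\le\bar a+(k-1)\hat g\le(r/k+k-1)\hat g.$$
So $M'\ge k+k(r-k+1)/(r/k+k-1)$. This bound tends to $k(k+1)/2$ as $r\uparrow k(k-1)$, so $r$ can be chosen with $M'\ge M$. ∎

For $n\le3$, use the simultaneous contest. For $n\ge4$, put $T_3=3$ and $T_{k+1}=T_kM_k/(M_k-1)$. The choice $M_k=k(k+1)/2$ would give $T_{k+1}=6k/(k+2)$. So we can take each $M_k$ slightly smaller and still have $T_n<6$ and $T_{k+1}<M_k$.

Let $X=X_{T_n}(0)$. The last three players exert $g(X)$, and the player with $k\ge3$ followers exerts $T_{k+1}g(X)/M_k$. By Lemma 1 he earns $T_{k+1}C_{T_{k+1}}(Y)/M_k>C_{M_k}(Y)$, where $Y$ is his predecessors' effort. Lemmas 5 and 6 finish the proof.

#### Part (b)

Say that a final block has *strength* $J$ if it has $J$ simultaneous players, or $\ell$ sequential players with $J=2^\ell$. After doubling $\beta$, (5) and Lemma 3 show that such a block, played from $Y\le1$, leaves
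$$\frac{1-Y}{\beta J}\le z\le\frac{\beta(1-Y)}J.\tag{9}$$
Put $\sigma=1/(24\beta^5)$, and fix an integer $L>128\beta^6/\sigma^2$.

**Lemma 7.** *Let $K\ge1$ and $J\ge LK$. Some certification rule, in which $K$ players precede a final block of strength $J$, holds a silent first player to $2^{-2^{K+1}}$.*

*Proof.* Put $t_0=\sigma$ and $t_j=2^{-2^j}$ for $j\ge1$. For $R\in(0,1]$, let $\Gamma_0(R)$ be the final block. In $\Gamma_{j+1}(R)$, the first player either certifies $(1-t_j)R$ and is followed by $\Gamma_j(t_jR)$, or stays silent and is followed by $\Gamma_j(R)$.

I study $\Gamma_j(R)$ from the initial effort $1-R+yR$, where $y\ge0$ represents hidden effort. Efforts and slacks are measured in units of $R$, and payoffs in units of $R^2$. In $\Gamma_{j+1}(R)$, silence with attributed effort $a$ replaces $y$ by $y+a$. Certifying replaces $y$ by $y/t_j$ and multiplies the continuation slack by $t_j$. By (9), $z\le\beta/J$ always.

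Two bounds on a player's payoff will be used repeatedly.

- **(S1)** Suppose that silence is used and is always followed by $z\le\bar z$, where $\bar z>0$. Then $a\le\beta\bar z$, and the payoff is at most $\beta^2\bar z^2$. Indeed, if $a>0$, the first-order condition requires $a\le g(X)$ in some outcome.
- **(S2)** Suppose that silence, used or not, is always followed by $a+z\ge d>0$. By staying silent and exerting $d/2$, the player secures $d^2/(4\beta)$. So if certification is used, then $\mathbb Ez\ge d^2/(4\beta^2)$ conditional on it, because the certified effort is at most $1$.

Define
$$\delta_j=\Big(\frac{\sigma J}{4\beta}-(j-1)\beta\Big)^{-1},\qquad\tau_j=\frac34-\frac{j\beta^2}J,\qquad\lambda=\frac1{16\beta^4J^2}.$$
For $j\le K$ we have $0<\delta_j\le8\beta/(\sigma J)\le1/(2\beta)$ and $\tau_j\ge1/2$. I claim that for $1\le j\le K$, every $R$, and every weak equilibrium of $\Gamma_j(R)$:

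- **(i)** $z\le\delta_j\max\{y,\sigma t_j\}$ with probability one.
- **(ii)** If $y\le2\sigma t_j$, then $z\le4\beta\sigma t_j/J$ with probability one.
- **(iii)** If $t_j/2\le y\le2t_j$, then $z\ge t_j/(\beta J)$ with probability one.
- **(iv)** If $y\le\tau_j$, then $\mathbb Ez\ge\lambda t_j$.

The upper bounds make silence unattractive at the next level. The lower bounds make certifying attractive.

*The case $j=1$.* Here $t_1=1/4$, and (i) follows from $z\le\beta/J$.

If $y\le\sigma/2$, certifying pays at least $\sigma/(4\beta^2J)$. By (S1), used silence pays at most $\beta^4/J^2$, which is less. So the player certifies, and (9) gives (ii).

Now let $y\le\tau_1$. If silence is used, (S1) gives $y+a\le3/4$, so $z\ge1/(4\beta J)$. This proves (iii), because certifying has a negative payoff when $y>\sigma$. Whatever effort is attributed to silence, $a+z\ge1/(4\beta J)$. So (S2) gives $\mathbb Ez\ge\lambda/4$ after used certification. This proves (iv).

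*From $j$ to $j+1$.* Write $t=t_j$, so that $t_{j+1}=t^2$. If silence is used, (i) and (S1) give
$$a\le\beta\delta_j\max\{y+a,\sigma t\},\quad\text{and hence}\quad y+a\le2\max\{y,\sigma t\}.\tag{10}$$

First let $y\le\sigma t$. By (10), (ii), and (S1), used silence pays at most
$$16\beta^4\sigma^2t^2/J^2=t^2/(36\beta^6J^2).$$
By (iv), certifying pays at least $\lambda t^2/(2\beta)=t^2/(32\beta^5J^2)$, which is more. So the player certifies whenever $y\le\sigma t$. In particular, (ii) for $j+1$ follows from (ii) for $j$.

For (i), certification gives $z\le\delta_j\max\{y,\sigma t^2\}$. Silence is used only if $y>\sigma t$. In that case (10) gives $y+a\le y/(1-\beta\delta_j)$, so $z\le\delta_j(y+a)\le\delta_{j+1}y$.

For (iii), let $t^2/2\le y\le2t^2$. Then $y\le t/2$, and (10) gives $y+a\le t$. Used silence pays at most $\beta^2\delta_j^2t^2\le64\beta^4t^2/(\sigma J)^2$. Certifying gives $z\ge t^2/(\beta J)$ by (iii), and so pays at least $t^2/(2\beta^2J)$. This is more, because $J>128\beta^6/\sigma^2$. So the player certifies and (iii) follows.

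For (iv), let $y\le\tau_{j+1}$. I bound the expected slack conditional on each used report.

- After used silence, $y+a\le\tau_j$ by (S1). So $\mathbb Ez\ge\lambda t$.
- After certification with $y\le t/2$, we have $y/t\le\tau_j$. So $\mathbb Ez\ge\lambda t^2$.
- Suppose that certification is used and $y>t/2$. Then $y\le t$ by Lemma 2. Consider what would follow silence. If $y+a\le2t$, then (iii) gives $z\ge t/(\beta J)$. Otherwise $a>t$, and Lemma 2 gives $a+z\ge\min\{a,1-y\}\ge t$. So (S2) applies with $d=t/(\beta J)$ and gives $\mathbb Ez\ge t^2/(4\beta^4J^2)\ge\lambda t^2$.

This proves the claim. Finally, let a silent first player be followed by $\Gamma_K(1)$. As in (10), his effort is at most $2\sigma t_K$. By (i) and (S1), he earns at most $(2\sigma\beta\delta_Kt_K)^2\le t_K^2$. ∎

Let $k=n-1$ be large. For general $h$, take $K=\lfloor k/(L+1)\rfloor$ and a block of $k-K$ simultaneous players. Lemma 7 holds player 1 to $w=2^{-2^{k/(L+1)}}$.

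In the Tullock and linear cases, take instead a block of $\ell=\lceil\log_2(Lk)\rceil$ sequential players and $K=k-\ell$. This holds him to $w=2^{-2^k/(Lk)}$.

Set $X=1-4\beta w$. Let the followers exert $g(X)$ each and let player 1 exert the rest. For large $n$ his effort exceeds $1/2$, so he earns at least $2w$. By Lemma 5 the profile is uniquely implementable. It has $N\ge1/(8\beta^2w)$, which proves (b). ∎

### B.5 Proof of Proposition 2 (Other Objectives)

*Part 1.* In an implementable profile, $X\ge D$, some player exerts $g(X)$, and the average effort is $X/n$. The first of these efforts decreases in $X$ and the second increases. They coincide in the simultaneous contest. So the common effort of that contest lies between the lowest and the highest effort of every implementable profile. Both inequalities are zero in that contest.

*Parts 2 and 4.* In the profile with $N=s_n-1$, we have $g(X)\le1/N$, and welfare is at most $\beta^2/N$. This gives the upper bounds in part 2. The leader exerts $X-(n-1)g(X)\to1$, which gives part 4.

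Conversely, in every implementable profile each player has $1-Y_i\ge z\ge\kappa_n$. By (7) he earns at least $\kappa_n^4/(4\beta^3)$. His effort is at least this amount divided by $h(D)$.

*Part 3.* Welfare is at most $h(D)$, so the lowest payoff is at most $h(D)/n$. For the lower bounds, modify the construction of small totals in B.2 by setting $T_{k+1}=(T_k+1/n)s_k/(s_k-1)$ for $k\ge3$. Then $T_n<5<s_3$ and $T_{k+1}-T_k\ge T_{k+1}/s_k$, so the profile is still attainable.

The last player earns at least $C_5(0)$, and every player earns at least $C_5(0)/n$. Payoff inequality is at least $C_5(0)-h(D)/n$. ∎
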